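\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}

\DeclareMathOperator{\Reg}{Reg}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\hat u}
\newcommand{\hr}{\hat r}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ME}{\mathrm{E}^{\diamond}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\thM}{\theta_{\mathrm{M}}}

\title{A Short Proof and a Correction for Regret Pruning\\ in Simulation-Based Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a game's utilities can only be sampled, one can save simulator queries by
ceasing to sample utilities that evidently do not belong to best responses.
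Mishra, Cousins, and Greenwald give two algorithms built on this idea. Their
theorems state that PS-REG+ approximately preserves pure Nash equilibria, and
that PS-REG-M approximately preserves both pure and mixed Nash equilibria. We
prove the pure guarantees of both algorithms, with the original constants, from
one lemma whose proof takes a few lines. The PS-REG-M theorem cannot be proved
in full, because its mixed guarantee is false: we give a $2\times2$ game and a
sampling schedule on which both mixed inclusions fail with probability one. If
the pruning test is applied to whole strategies instead of single utilities, the
same lemma proves the entire claimed conclusion, with one constant halved. This
variation prunes less, and a lower bound shows that some loss is unavoidable.
\end{abstract}

\section{Introduction}

Game theory usually starts from a table of utilities. Empirical game-theoretic
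analysis (EGTA) starts from a noisy simulator, and must estimate the table well
enough that the estimated and true games have roughly the same equilibria.
Progressive sampling algorithms do this in batches, and between batches they
\emph{prune} utilities that need no more data. \emph{Well-estimated pruning}
drops a utility that is known to within a target error $\eps$. \emph{Regret
pruning} drops a utility that is known to lie well below that of a best response.

\citet{mcg}, henceforth MCG, propose the regret pruning algorithms PS-REG+ and
PS-REG-M. Their main result (their Theorem~8) asserts pure and mixed Nash
containment guarantees for PS-REG-M. Its companion (their Theorem~7) asserts a
pure guarantee for PS-REG+. The proofs use four auxiliary results (their
Lemmas~2--5), with a separate chain of inequalities for each inclusion.

We replace that development with one observation: \emph{against pure opponents,
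regret pruning leaves the value of a best response accurate to within $\eps$}.
Consequently, at every well-estimated utility the true and empirical regrets
differ by at most $2\eps$. This yields both pure inclusions for both algorithms
in a single argument (Theorem~\ref{thm:pure}), which invokes none of MCG's
lemmas.

We do not prove the mixed part of MCG's Theorem~8 as stated, since it is false
(Counterexample~\ref{cex}). It also fails under MCG's own sampling schedule
(Corollary~\ref{cor:schedule}). We prove instead that the full conclusion holds
once two quantifiers in the pruning test are exchanged
(Theorem~\ref{thm:mixed}). Finally, we show that any algorithm with the mixed
guarantee may need $\Omega(\eps^{-2})$ samples of a utility whose regret is at
least $1/2$ (Theorem~\ref{thm:lower}).

\subsection{Related Works}

Nash containment under a uniform error bound is due to \citet{tuyls} and
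\citet{av19}. \citet{cousins} derive it from the Lipschitz continuity of regret,
and our lemma adapts that view to non-uniform errors. Regret pruning originates
with \citet{av19,av20}. For mixed equilibria they prune by iterated dominance,
and our variation combines one round of dominance with MCG's margin.

That a best action survives elimination by confidence bounds is a standard fact
about bandits \citep{evendar}. MCG use it too, and the two inequalities in
Lemma~\ref{lem:value}(ii) occur in their proof of Theorem~7. The saving here
comes from part~(i), which removes the need for separate containment lemmas.

\citet{maiti} prove instance-dependent lower bounds for finding one approximate
equilibrium of a $2\times2$ zero-sum game, and these can be of order $\eps^{-2}$
even when all payoff gaps are large. Our lower bound is a standard two-point
argument in the same spirit. \citet{lanier} bound regret by payoff errors
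averaged over the opponent's mixed strategy, and the same averages appear in our
proof of Theorem~\ref{thm:mixed}. They also use PS-REG-M as a baseline, which
they describe as having mixed-equilibrium guarantees. We know of no other proof
of MCG's pure guarantees, and of no earlier refutation of the mixed one.

\section{Learning Framework}

This section fixes notation and describes the algorithms. The model is that of
MCG.

\subsection{Basic Game Theory}

A game has a finite set of players $P$, a finite strategy set $S_p$ for each
$p\in P$, and utilities $u_p\colon S\to\mathbb{R}$, where $S=\prod_p S_p$. We
write $S_p^\diamond$ for the set of distributions on $S_p$. Every function on $S$
is extended to mixed profiles $\sigma\in\prod_p S_p^\diamond$ by taking
expectations. The profile $(a,\sigma_{-p})$ is $\sigma$ with $p$'s strategy
replaced by $a$.

\begin{definition}[Regret and Equilibria]
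Let $\Reg_p(\sigma;u)=\max_{a\in S_p}u_p(a,\sigma_{-p})-u_p(\sigma)$ and
$\Reg(\sigma;u)=\max_p\Reg_p(\sigma;u)$. The sets of pure and of mixed profiles
with $\Reg(\cdot\,;u)\le\gamma$ are $\E_\gamma(u)$ and $\ME_\gamma(u)$,
respectively. We omit the subscript when $\gamma=0$.
\end{definition}

\subsection{Simulation-Based Games and Tail Bounds}

In a simulation-based game, each query at $s\in S$ returns an independent sample
of a random vector with mean $(u_p(s))_{p\in P}$, whose coordinates lie in an
interval of length $c$. An \emph{index} is a pair $(p,s)\in\I=P\times S$.

Fix a target error $\eps>0$, a failure probability $\delta\in(0,1)$, and a
\emph{schedule} of cumulative sample sizes $M_1<\dots<M_T$. From the first $M_t$
samples of an index we compute their mean and a \emph{radius}, chosen so that the
mean misses $u_p(s)$ by more than the radius with probability at most
$\delta/(|\I|T)$. By the inequality of \citet{hoeffding}, one valid radius is
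\begin{equation}\label{eq:hoeffding}
c\sqrt{\frac{\ln(2|\I|T/\delta)}{2M_t}}\,.
\end{equation}
MCG use the minimum of \eqref{eq:hoeffding} and an empirical Bennett radius. Our
positive results hold for all valid radii. Our negative results about PS-REG-M
hold for all radii that are at most \eqref{eq:hoeffding}, and so cover MCG's
choice.

\subsection{Progressive Sampling Algorithms}

Initially every index is active. On iteration $t$, the algorithm brings each
active index up to $M_t$ samples, computes its mean $\hu^{t}_p(s)$ and radius
$e^{t}_p(s)$, and then prunes some indices. A pruned index keeps its mean and
radius on all later iterations. When no index is active, the algorithm returns
the final means $\hu$. We write $e_p(s)$ for the final radii.

Every algorithm below uses well-estimated pruning, that is, it prunes $(p,s)$
when $e^t_p(s)\le\eps$. Hence, with radii at most \eqref{eq:hoeffding}, it is
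certain to return if $M_T\ge c^2\ln(2|\I|T/\delta)/(2\eps^2)$.

Regard all $M_T$ samples of every index as drawn in advance. A union bound over
indices and iterations shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
|u_p(s)-\hu^t_p(s)|\le e^t_p(s)
\qquad\text{for all $(p,s)\in\I$ and all iterations $t$.}
\end{equation}
This is the only use of probability in our positive results. Their conclusions
hold on every run that satisfies \eqref{eq:good} and returns.

\section{Regret Pruning}

We first determine which of MCG's guarantees hold, and then recover the rest with
a different pruning test. Proofs of the lemma, theorems, and corollary are in the
Appendix.

\subsection{Old Regret Pruning}

Both of MCG's algorithms \emph{regret-prune} an active index $(p,s)$ on iteration
$t$ when
\begin{equation}\label{eq:test}
\max_{b\in S_p}\,(\hu^t_p-e^t_p)(b,s_{-p})-(\hu^t_p+e^t_p)(s)
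>\theta\bigl(e^t_p(s)\bigr).
\end{equation}
The left side is their regret lower bound $\Reg^\downarrow_p$.\footnote{The
display defining $\Reg_p^\downarrow$ in their main text has $u$ in place of
$\hu$. We follow their appendix, since the algorithm does not know $u$.}
PS-REG+ has a parameter $\gamma^*\ge0$ and uses $\theta=\theta_+$, while
PS-REG-M uses $\theta=\thM$, where
\[
\theta_+(z)=\max\{0,\gamma^*+\eps-z\},\qquad \thM(z)=\eps+z.
\]

\begin{claim}[MCG, Theorem 8]\label{claim}
With probability at least $1-\delta$, any $\hu$ returned by PS-REG-M satisfies
\begin{align}
\E(u)&\subseteq\E_{2\eps}(\hu), &
\E_\gamma(\hu)&\subseteq\E_{2\eps+\gamma}(u)
&&\text{for all }0\le\gamma\le2\eps,\label{eq:pure}\\
\ME(u)&\subseteq\ME_{4\eps}(\hu), &
\ME_\gamma(\hu)&\subseteq\ME_{2\eps+3\gamma/2}(u)
&&\text{for all }\gamma\ge0.\label{eq:mixed}
\end{align}
\end{claim}

Neither inclusion in \eqref{eq:mixed} is valid. A mixed equilibrium can put
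weight on pure profiles of large regret, and it then depends on exactly the
utilities that regret pruning abandons.

\begin{counterexample}\label{cex}
For $x\in[0,\frac12]$, let $\Gamma_x$ be the two-player game in which both
players receive the payoff
\[
u^x=\begin{pmatrix}1&x\\0&1\end{pmatrix}.
\]
At profile $(1,2)$ the simulator pays both players $\frac12$ with probability
$2x$, and pays both $0$ otherwise. Elsewhere it is exact. We take $c=1$, and we
have $|\I|=8$.

\emph{Equilibria.} Let $\sigma^x$ be the mixed profile in which row $1$ and
column $2$ each have probability $1/(2-x)$. Against $\sigma^x$, every strategy of
either player earns $1/(2-x)$ under $u^x$, so $\sigma^x\in\ME(u^x)$. Under $u^y$,
the earnings of the two rows differ by $|x-y|/(2-x)\ge|x-y|/2$, and $\sigma^x$
plays each row with probability at least $\frac13$. Therefore
\begin{equation}\label{eq:sensitive}
\Reg(\sigma^x;u^y)\ge|x-y|/6\qquad\text{for all }x,y\in[0,\tfrac12].
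\end{equation}

\emph{Pruning.} Run PS-REG-M on $\Gamma_x$ with $\eps<\frac18$, and consider an
iteration with
\begin{equation}\label{eq:early}
M_t\ge32\ln(16T/\delta).
\end{equation}
By \eqref{eq:hoeffding}, every active index has radius at most $\frac18$. So does
every diagonal index: its mean is $1$, the largest possible, so it can only have
been pruned as well-estimated. Each off-diagonal index has mean at most
$\frac12$, and its player can deviate to the diagonal. For an active off-diagonal
index, the left side of \eqref{eq:test} is thus at least
$\frac78-\frac58>\eps+\frac18$. Hence, whatever the samples, no off-diagonal
index survives this iteration.

\emph{Failure.} Given any $\delta\in(0,1)$, choose an odd integer
$m\ge32\ln(32/\delta)$ and any $\eps<1/(96m)$. For example, take $\delta=0.05$,
$m=207$, and $\eps=5\cdot10^{-5}$. Run PS-REG-M on $\Gamma_{1/4}$ with $T=2$,
$M_1=m$, and $M_2=\lceil\ln(32/\delta)/(2\eps^2)\rceil$. It prunes the
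off-diagonal indices after exactly $m$ samples, and returns $\hu=u^y$ with
$y=k/(2m)$ for some integer $0\le k\le m$. Since $m$ is odd,
$|y-\frac14|=|2k-m|/(4m)\ge1/(4m)$. Writing $u=u^{1/4}$, we have
$\sigma^{1/4}\in\ME(u)$ and $\sigma^y\in\ME(\hu)$, yet \eqref{eq:sensitive} gives
\[
\Reg(\sigma^{1/4};\hu)\ge\frac1{24m}>4\eps
\qquad\text{and}\qquad
\Reg(\sigma^{y};u)\ge\frac1{24m}>4\eps .
\]
Both inclusions in \eqref{eq:mixed} therefore fail with probability one, the
second already at $\gamma=0$. As $m$ does not depend on $\eps$, enlarging the
constants in \eqref{eq:mixed} would not help.
\end{counterexample}

The error lies in MCG's Lemma~3. That lemma assumes
$|u_p-\hu_p|\le\max\{\eps,\Reg_p(\cdot\,;\hu)/2\}$ at pure profiles, but its
proof applies the assumption where the opponents mix. The assumption does not
survive averaging, because the regret against a mixture can be far smaller than
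the average of the regrets. Indeed, $u=u^{1/2}$ and $\hu=u^0$ satisfy the
assumption for every $\eps>0$, while $\Reg(\sigma^0;u)\ge1/12$ by
\eqref{eq:sensitive}.

The pure guarantees do hold, and they reduce to a fact about one player's choice.
In the following lemma, $f$, $g$, and $e$ stand for that player's true utilities,
estimates, and radii against fixed opponents.

\begin{lemma}\label{lem:value}
Let $f,g,e$ be real functions on a finite nonempty set, with $|f-g|\le e$, and
let $\theta$ be a nonnegative function. Suppose that
\begin{equation}\label{eq:star}
g(a)+e(a)+\theta(e(a))<\max f\qquad\text{whenever }e(a)>\eps.
\end{equation}
Then the regrets $r=\max f-f$ and $\hr=\max g-g$ satisfy, for every $a$,
\begin{enumerate}
\item[(i)] $|r(a)-\hr(a)|\le\eps+e(a)$;
\item[(ii)] if $e(a)>\eps$, then $r(a)>0$ and $\hr(a)>e(a)+\theta(e(a))-\eps$.
\end{enumerate}
\end{lemma}

The next theorem comprises all of MCG's Theorem~7 and part \eqref{eq:pure} of
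their Theorem~8.

\begin{theorem}\label{thm:pure}
Run PS-REG+ with any $\gamma^*\ge0$, or run PS-REG-M and put $\gamma^*=2\eps$.
With probability at least $1-\delta$, any returned $\hu$ satisfies
\[
\E(u)\subseteq\E_{2\eps}(\hu)\quad\text{and}\quad
\E_\gamma(\hu)\subseteq\E_{2\eps+\gamma}(u)\quad
\text{for all }0\le\gamma\le\gamma^*.
\]
\end{theorem}

\subsection{A New Regret Pruning Variation}

Test \eqref{eq:test} allows the better strategy $b$ to depend on $s_{-p}$. If a
single $b$ works for every $s_{-p}$, the test can be averaged over the opponents'
play, and Lemma~\ref{lem:value} applies to mixed profiles as well.

\begin{theorem}\label{thm:mixed}
Let PS-REG-S be the algorithm that uses well-estimated pruning together with the
following rule. On iteration $t$, a strategy $a\in S_p$ is pruned, meaning that
all active indices $(p,(a,s_{-p}))$ are pruned, if some $b\in S_p^\diamond$
satisfies
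\begin{equation}\label{eq:rowtest}
(\hu^t_p-e^t_p)(b,s_{-p})-(\hu^t_p+e^t_p)(a,s_{-p})>\eps+e^t_p(a,s_{-p})
\qquad\text{for every pure }s_{-p}.
\end{equation}
With probability at least $1-\delta$, any $\hu$ returned by PS-REG-S satisfies
both \eqref{eq:pure} and \eqref{eq:mixed}, and moreover
$\ME(u)\subseteq\ME_{2\eps}(\hu)$.
\end{theorem}

\subsection{Efficiency Bounds and Correctness}

When \eqref{eq:good} holds, rule \eqref{eq:rowtest} prunes only strictly
dominated strategies, so it saves nothing on $\Gamma_x$. On these games, no
algorithm with the mixed guarantee can give up early on the noisy entry, although
both players have regret at least $\frac12$ there.

\begin{theorem}\label{thm:lower}
Let $\delta<\frac12$ and $\eps\le\frac1{200}$. Suppose that, on each of
$\Gamma_{1/4}$ and $\Gamma_{1/4+50\eps}$, an algorithm never queries profile
$(1,2)$ more than $M$ times, and with probability at least $1-\delta$ returns a
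game $\hu$ satisfying \eqref{eq:mixed}. Then
\[
M\ge\frac{(1-2\delta)^2}{20000\,\eps^2}\,.
\]
\end{theorem}

It follows that the failure of Claim~\ref{claim} is not caused by the two-step
schedule in Counterexample~\ref{cex}.

\begin{corollary}\label{cor:schedule}
Fix $\delta<\frac12$, and run PS-REG-M with the schedule specified in MCG's
appendix. For every sufficiently small $\eps$, on at least one of $\Gamma_{1/4}$
and $\Gamma_{1/4+50\eps}$, its output violates \eqref{eq:mixed} with probability
greater than $\delta$.
\end{corollary}

\section{Conclusion}

Regret pruning is sound for pure equilibria because it preserves best-response
values against pure opponents. It need not preserve them against mixed opponents,
and PS-REG-M should not be relied on for mixed equilibria. An analyst who needs
the mixed guarantee can use PS-REG-S, or well-estimated pruning alone. We leave
open how many queries can be saved in large games without dominated strategies.

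\appendix
\section{Appendix}

\subsection{Notation}

Given a returned $\hu$, a player $p$, and a pure or mixed profile $\sigma$, we
apply Lemma~\ref{lem:value} on $S_p$ to
\[
f(a)=u_p(a,\sigma_{-p}),\qquad
g(a)=\hu_p(a,\sigma_{-p}),\qquad
e(a)=e_p(a,\sigma_{-p}).
\]
Under \eqref{eq:good} we have $|f-g|\le e$, by averaging if $\sigma$ is mixed.
The regrets $\Reg_p(\sigma;u)$ and $\Reg_p(\sigma;\hu)$ are the averages of
$r(a)$ and $\hr(a)$ over $a\sim\sigma_p$.

\subsection{The Regret Comparison Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Put $F=\max f$ and $G=\max g$. If $e(a)>\eps$, then \eqref{eq:star} places both
$f(a)$ and $g(a)$ strictly below $F$, and in particular $r(a)>0$. Every other $a$
has $|f(a)-g(a)|\le\eps$. In both cases $g(a)\le F+\eps$, and a maximizer of $f$
falls in the second case, so
\[
|F-G|\le\eps.
\]
Now (i) follows from $r-\hr=(F-G)+(g-f)$. The rest of (ii) follows from
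$\hr(a)\ge F-\eps-g(a)$ and \eqref{eq:star}.
\end{proof}

\subsection{Algorithm Correctness Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Assume \eqref{eq:good}, and fix a player $p$ and a pure profile $s$. If
$e(a)>\eps$, then the index $(p,(a,s_{-p}))$ was regret-pruned, so it passed test
\eqref{eq:test} with its final mean $g(a)$ and radius $e(a)$. By \eqref{eq:good},
the maximum in that test was at most $\max f$. This proves \eqref{eq:star}.

For both algorithms, $z>\eps$ implies $z+\theta(z)-\eps\ge\gamma^*$. Hence, if
$s\in\E(u)$ or $s\in\E_{\gamma^*}(\hu)$, then (ii) forces $e(s_p)\le\eps$, and
(i) gives $|\Reg_p(s;u)-\Reg_p(s;\hu)|\le2\eps$. Since $p$ was arbitrary, both
inclusions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Assume \eqref{eq:good}, and fix a player $p$ and a mixed profile $\sigma$. If
$e(a)>\eps$, then some index $(p,(a,s_{-p}))$ has final radius greater than
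$\eps$. So $a$ was pruned by \eqref{eq:rowtest}, and none of its means or radii
changed afterwards. Averaging \eqref{eq:rowtest} over $s_{-p}\sim\sigma_{-p}$ and
using \eqref{eq:good} gives
\[
g(a)+2e(a)+\eps<u_p(b,\sigma_{-p})\le\max f,
\]
which is \eqref{eq:star} with $\theta=\thM$. For pure $\sigma$, the second
paragraph of the preceding proof now gives \eqref{eq:pure}.

For any $\sigma$, part (ii) gives $e\le\max\{\eps,\hr/2\}\le\eps+\hr/2$, so (i)
gives $r\le2\eps+3\hr/2$. Averaging over $a\sim\sigma_p$ proves
$\ME_\gamma(\hu)\subseteq\ME_{2\eps+3\gamma/2}(u)$. Finally, if
$\sigma\in\ME(u)$, then every $a$ in the support of $\sigma_p$ has $r(a)=0$,
hence $e(a)\le\eps$ by (ii), hence $\hr(a)\le2\eps$ by (i). Averaging proves
$\ME(u)\subseteq\ME_{2\eps}(\hu)$.
\end{proof}

\subsection{Efficiency Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $x=\frac14$ and $y=\frac14+50\eps$. No $\hu$ satisfies \eqref{eq:mixed} for
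both $u^x$ and $u^y$. Otherwise we would have
$\sigma^x\in\ME_{4\eps}(\hu)\subseteq\ME_{8\eps}(u^y)$, whereas
\eqref{eq:sensitive} gives $\Reg(\sigma^x;u^y)\ge50\eps/6>8\eps$. So the event
that the algorithm returns a $\hu$ satisfying \eqref{eq:mixed} for $u^x$ has
probability at least $1-\delta$ on $\Gamma_x$, and at most $\delta$ on
$\Gamma_y$.

A run is determined by the algorithm's own randomness and $M$ independent coin
flips, whose bias is $\frac12$ on $\Gamma_x$ and $\frac12+100\eps$ on $\Gamma_y$.
By $\ln z\le z-1$, the Kullback--Leibler divergence of a coin of bias
$\frac12+d$ from a fair coin is at most $4d^2$. Divergence adds over independent
flips, and Pinsker's inequality bounds the squared total variation distance by
half the divergence. Thus
$(1-2\delta)^2\le\frac M2\cdot4(100\eps)^2=20000M\eps^2$.
\end{proof}

\subsection{Sampling Schedule}

\begin{proof}[Proof of Corollary~\ref{cor:schedule}]
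For $c=1$ and $|\I|=8$, MCG's schedule has length $T=O(\log(1/\eps))$. It passes
through a cumulative sample size $\alpha=\Theta(\eps^{-1}\ln(24T/\delta))$, where
its linear phase ends, and its last sample size forces the algorithm to return.
For small $\eps$, the size $\alpha$ satisfies \eqref{eq:early}, so PS-REG-M
queries profile $(1,2)$ at most $\alpha$ times on any $\Gamma_x$. Since
$\alpha=o(\eps^{-2})$, Theorem~\ref{thm:lower} rules out success with probability
at least $1-\delta$ on both games.
\end{proof}

\end{document}
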